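# Short Proofs for Minimum Ellipsoids and the Moments of Regular Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the $N$ vertices of a regular convex polytope in $\mathbb{R}^n$ lie on a sphere of radius $r$. For $n=2$ and $3$, Barnes deduced from John's theorem that their signed distances to any hyperplane through the centroid have sum $0$ and sum of squares $Nr^2/n$. We obtain both identities at once by evaluating one quadratic polynomial at the two ends of an edge. The proof applies to every full dimensional convex polytope whose symmetries are transitive on vertices and on edges. We also give a short, self-contained form of the separation proof of John's theorem for polytopes.

## 1 Introduction

Barnes's note [3], in the issue of the COAL Newsletter on interior point methods, proves two theorems. The first is John's description [7] of the smallest ellipsoid containing a polytope. The second, which we take to be the main result, gives the first and second moments of the vertices of a regular polygon or polyhedron. We prove both in full, and neither proof uses the other.

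Barnes's proof of the second theorem takes for granted that the circumscribed ball is the smallest containing ellipsoid. It then averages John's weights over the rotation group, going through the list of regular polyhedra. Two shorter routes are classical. One shows that the symmetry group is irreducible and applies Schur's lemma to the matrix of second moments; see Brauer and Coxeter [4] and Vale and Waldron [12]. The other, familiar from mechanics [10, §32], finds axes of symmetry, shows that they are eigendirections of this matrix, and compares the eigenvalues.

The proof in §3 uses no irreducibility, axes, eigenvectors or ellipsoids. It has no cases and needs no separate argument for the first moment. Its geometric input is that the edges at a vertex span the space. On a given Platonic solid the argument by axes is also brief, so there the saving is in ingredients more than in length. Our proof also covers, without change, all vertex- and edge-transitive convex polytopes. For this class Winter [13, §5] obtains irreducibility through a theorem of Izmestiev that rests on mixed volumes.

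The calculation along an edge is known in rigidity theory. Connelly, Gortler and Theran [5, Lemma 2.5 and Proposition 3.4] use the same reasoning to decide when a framework can lie on a quadric. What we add is that symmetry, after the adjustment of one scalar, brings the moments within reach of this calculation. We have not seen this use of it elsewhere.

## 2 Smallest Containing Ellipsoids

Barnes derives the next theorem from the duality theorem of Kiefer and Wolfowitz [9]; see also Titterington [11]. The proof below streamlines the standard separation argument, found in Ball [2, Lecture 3] and in Gruber and Schuster [6], and we claim no new principle for it. We keep the ellipsoid fixed and move the vertices by maps that preserve volume exactly. No determinant inequality, normal cone or estimate for a perturbed ellipsoid is then needed. Differentiating lengths along one-parameter groups is itself a familiar device, for example from Kempf and Ness [8].

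**Theorem 1 (John).** Let $P\subset\mathbb{R}^n$ be a full dimensional convex polytope with vertices $x_1,\dots,x_N$. Suppose that

$$E=\{x \mid (x-c)^TR(x-c)\le 1\},$$

with $R$ symmetric and positive definite, has least volume among the ellipsoids containing $P$. Then there are weights $p_j\ge 0$ with sum $1$ for which

$$c=\sum_{j=1}^N p_jx_j,\qquad R=\frac1n\Big\{\sum_{j=1}^N p_j(x_j-c)(x_j-c)^T\Big\}^{-1}. \tag{2.1}$$

**Proof.** Put $y_j=R^{1/2}(x_j-c)$. The unit ball $B$ then has least volume among the ellipsoids containing the $y_j$. Hence no volume preserving affine map $T$ sends every $y_j$ into the interior of $B$. Otherwise $T^{-1}(\rho B)$ would contain all the $y_j$ for some $\rho<1$. In particular the set $J=\{j \mid \|y_j\|=1\}$ is not empty.

Give pairs consisting of a symmetric matrix and a vector the inner product $\langle (A,b),(A',b')\rangle=\operatorname{trace}(AA')+b^Tb'$. Let $w=(A,b)$ be the point of least norm in the convex hull of the pairs

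$$w_j=\Big(y_jy_j^T-\frac1n I,\; y_j\Big),\qquad j\in J.$$

Each of these matrices has trace $0$, so $\operatorname{trace}A=0$. Moving from $w$ toward $w_j$ cannot decrease the norm, so $\langle w,w_j-w\rangle\ge0$. This says that

$$y_j^T(Ay_j+b)\ge\|w\|^2,\qquad j\in J. \tag{2.2}$$

The affine maps $T_ty=e^{-tA}y-tb$ preserve volume, since $\det e^{-tA}=e^{-t\operatorname{trace}A}=1$. By (2.2),

$$\frac{d}{dt}\|T_ty_j\|^2\Big|_{t=0}=-2y_j^T(Ay_j+b)\le-2\|w\|^2,\qquad j\in J.$$

If $w\ne0$, then for small $t>0$ the map $T_t$ sends the $y_j$ with $j\in J$ into the interior of $B$. The other $y_j$ remain in the interior by continuity. We saw that this is impossible, so $w=0$.

Write $0$ as a convex combination $\sum_{j\in J}p_jw_j$, and put $p_j=0$ for $j\notin J$. Then $\sum p_jy_j=0$ and $\sum p_jy_jy_j^T=I/n$. Substituting $y_j=R^{1/2}(x_j-c)$ gives (2.1). ∎

## 3 Moments of Inertia

The idea can be seen in an equilateral triangle centered at the origin. Take a quadratic polynomial in $z$ that has the symmetry of the triangle. Subtract the multiple of $\|z\|^2$ that reduces its degree on one side to at most $1$. The difference has equal values at the two ends of that side, so it is constant there. By symmetry it equals the same constant on all three sides. Since a conic cannot contain three distinct lines, it is constant on the whole plane.

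For the general case, a *symmetry* of $P$ is an isometry of $\mathbb{R}^n$ carrying $P$ onto itself. We call $P$ *vertex-transitive* if symmetries carry each vertex to every other, and *edge-transitive* if they do the same for edges. Every regular polytope has both properties. An *edge vector* at a vertex $x$ is a vector $e$ such that $x$ and $x+e$ are the ends of an edge.

A convex polytope lies in the cone with apex at any vertex that is generated by the edge vectors there [14, Lemma 3.6]. Thus, if the polytope is full dimensional, the edge vectors at each vertex span $\mathbb{R}^n$. For polygons and polyhedra this says only that the edges at a corner are not all collinear or coplanar, respectively.

**Theorem 2.** Let $P\subset\mathbb{R}^n$, $n\ge2$, be a full dimensional convex polytope that is regular, or more generally both vertex-transitive and edge-transitive. Let $r$ be the radius of the sphere through its vertices $x_1,\dots,x_N$. If $d_j$ is the signed distance from $x_j$ to a hyperplane $H$ through the centroid of $P$, then

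$$\sum_{j=1}^N d_j=0\qquad\text{and}\qquad\sum_{j=1}^N d_j^2=\frac{Nr^2}{n}.$$

**Proof.** Place the origin at the centroid. The symmetries fix this point, so they are orthogonal matrices permuting the $x_j$. All the vertices therefore have the same norm. This norm is $r$, because the common points of two distinct spheres lie in a hyperplane. Put

$$s=\sum_{j=1}^N x_j,\qquad A=\sum_{j=1}^N x_jx_j^T-\lambda I,\qquad f(z)=z^TAz+s^Tz,$$

where $\lambda$ is chosen so that $e^TAe=0$ for one edge vector $e$.

Each of the two terms of $f$ is unchanged by the symmetries. Hence $f$ has the same value at all vertices, and $e^TAe=0$ for all edge vectors. For any vertex $x$ and any edge vector $e$ at $x$, we get

$$0=f(x+e)-f(x)=e^T(2Ax+s). \tag{3.1}$$

These vectors $e$ span $\mathbb{R}^n$, so $2Ax+s=0$. The affine map $z\mapsto 2Az+s$ thus vanishes at every vertex, and hence on $P$. Since $P$ is full dimensional, $A=0$ and $s=0$. Taking the trace of $A$ gives $\lambda=Nr^2/n$.

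Finally $d_j=u^Tx_j$ for a unit normal $u$ to $H$. Therefore

$$\sum_{j=1}^N d_j=u^Ts=0,\qquad \sum_{j=1}^N d_j^2=u^T(A+\lambda I)u=\frac{Nr^2}{n}. \qquad ∎$$

Neither kind of transitivity suffices alone. If $a>b>0$, the rectangle with vertices $(\pm a,\pm b)$ is vertex-transitive, and the rhombus with vertices $(\pm a,0)$, $(0,\pm b)$ is edge-transitive. For each of them the two coordinate axes give different values of $\sum d_j^2$.

The minimality of the circumscribed ball, which is Barnes's starting point, now follows by the usual converse to John's theorem (cf. [1] and [3, §2]). Let $P$ be as in Theorem 2, centered at the origin. Suppose that $S$ is symmetric and positive definite and that $(x_j-c)^TS(x_j-c)\le1$ for all $j$. Averaging over $j$ and using the inequality of the arithmetic and geometric means gives

$$1\ge\frac{r^2}{n}\operatorname{trace}S+c^TSc\ge r^2(\det S)^{1/n}.$$

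So every ellipsoid containing $P$ has at least the volume of the ball of radius $r$.

The argument also has a mechanical consequence. Replace $\sum x_jx_j^T$ by any symmetric matrix $M$ that commutes with the symmetries of $P$, and replace $s$ by $0$. Then (3.1) shows that $M$ is a multiple of $I$. We may take $M$ to be the inertia tensor, about the centroid, of a mass spread uniformly over the vertices, the edges, the boundary or the whole of $P$. For a polytope as in Theorem 2, each of these four bodies therefore has the same moment of inertia about all lines through the centroid.
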